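# Generalized Low-Rank Tensor Bandits Require $d^{31/24-o(1)}\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank models are used in bandits in the hope that regret will scale with the number of unknown parameters. For a $d\times d\times d_3$ tensor of tubal rank $r$, this would mean regret $\widetilde O(rdd_3\sqrt T)$. We show that this rate is unattainable on general arm sets for every rank $r\le d^{1-\Omega(1)}$. On one fixed, known arm set, every policy suffers regret $d_3r^{17/24}d^{31/24-o(1)}\sqrt T$, with Gaussian or logistic rewards and at polynomial horizons. The case $d_3=1$ is the low-rank matrix bandit. The proof hides a rank-one signal among decoys by means of induced matchings, and rests on a Gaussian comparison inequality for adaptive measurements. For $d_1\times d_2\times d_3$ tensors with $r^2d_1\ge d_2^3$, the answer reverses: with Gaussian rewards, the minimax regret is $\widetilde\Theta(rd_1d_3\sqrt T)$.

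**Keywords:** Low-rank bandits, Transformed t-SVD, Minimax regret, Induced matchings, Sequential decision-making

## 1. Introduction

A bandit learner must pay for its information by taking actions that may be suboptimal. When an action combines several objects, such as a drug, a target and a disease, its features form a tensor, and learning every coefficient is expensive. Yi et al. (2023) proposed a generalized linear model whose parameter tensor has low tubal rank. Their algorithm, G-LowTESTR, estimates the low-rank subspace and then refines its decisions. Its guarantee requires a well-conditioned exploration distribution and depends on the smallest singular value of the parameter.

It has remained unclear how much low rank alone can save. For $d\times d$ matrices, Lu et al. (2021) proved an upper bound of $\widetilde O(d^{3/2}\sqrt{rT})$ and a lower bound of $\Omega(rd\sqrt T)$. They conjectured that the upper bound is sharp. Lattimore and Hao (2021) and Huang et al. (2021) then achieved linear dependence on $d$ for unit-ball problems, which suggested that the parameter count might be the right answer in general.

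### 1.1 Contributions

We consider two questions:

- Can regret scale with the number of parameters on every arm set?
- How does the answer depend on the rank and the shape of the tensor?

**Theoretical implications.** For square slices, the minimax regret exceeds the parameter-count rate by a factor of at least $(d/r)^{7/24}d^{-o(1)}$ (Theorem 1). The gap is already present for rank-one matrices.

**Algorithmic paradigm.** For $d_1\ge d_2$, we give an algorithm with regret
$$\widetilde O\Big(d_3\big(rd_1+\sqrt r\,(d_1d_2)^{3/4}\big)\sqrt T\Big)$$
on every arm set (Theorem 2). It needs no exploration or singular-value assumption, and it is minimax optimal up to logarithms when $r^2d_1\ge d_2^3$.

**Practical implications.** On our hard arm set, an algorithm that ignores the rank is optimal up to a factor $d^{o(1)}$. For square slices, a guarantee at the parameter-count rate must therefore use additional assumptions.

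### 1.2 Organization of the paper

Section 2 reviews earlier work, and Section 3 defines the model. Sections 4 and 5 present the lower and upper bounds. Section 6 states what remains open. The appendices contain the proofs.

## 2. Related work

Jun et al. (2019) introduced the explore-then-refine approach for bilinear bandits. Lu et al. (2021) and Kang et al. (2022) treated general matrix arms. Shi et al. (2023) and Yi et al. (2023) treated tensors, and Liu et al. (2026) allowed unknown links. The bound of Kang et al. is sometimes quoted as matching the parameter count, but it also involves an arm-set constant and the smallest singular value; see Jang et al. (2024).

Without such quantities, the benchmark is the covering method of Lu et al. It gives $\widetilde O(\sqrt{pmT})$ in ambient dimension $p$ with $m$ parameters. To our knowledge, their $\Omega(rd\sqrt T)$ bound is the strongest published lower bound on the coefficient of $\sqrt T$ in this model. It comes from an embedded linear bandit. Jang et al. (2024) give a different lower bound for the data-poor regime. Kacham and Woodruff (2023) bound the power of adaptive matrix sensing with unrestricted measurements.

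Our construction uses the induced matchings of Ruzsa and Szemerédi (1978), built from the sets of Behrend (1946). Extracting nearly $r^2$ independent products from a rank-$r$ factorization is an idea from algebraic complexity (Strassen, 1987). Our comparison inequality is in the spirit of the fourth moment theorem (Nualart and Peccati, 2005), and uses the matrix supermartingale of Tropp (2011). The passage to a finite codebook is a soft-covering argument (Han and Verdú, 1993).

The algorithm combines phased elimination with the anisotropic regularization of Jun et al. It exploits the fact that the singular subspace on the short side of a matrix is easier to estimate than the whole matrix (Cai and Zhang, 2018).

## 3. The generalized low-rank tensor bandits model

Fix a known orthogonal transform $L\in\mathbb R^{d_3\times d_3}$. The tubal rank of $\mathcal W\in\mathbb R^{d_1\times d_2\times d_3}$ is the largest rank of a frontal slice of $\mathcal W\times_3L$ (Kernfeld et al., 2015). The transform preserves inner products, so we work in the transformed coordinates. Throughout, $1\le r\le d_2\le d_1$ and $d=d_2$.

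**Assumption 1 (Boundedness and rank).** The arm set $\mathbb X$ is a fixed, known, compact subset of the Frobenius unit ball. The unknown parameter satisfies $\|\mathcal W^*\|_F\le1$ and has tubal rank at most $r$.

In round $t$, the learner chooses $\mathcal X_t\in\mathbb X$ and receives a reward $y_t$ with mean $\mu(\langle\mathcal X_t,\mathcal W^*\rangle)$. In the *Gaussian model*, $\mu(x)=x$ and the noise is independent $N(0,1)$. In the *logistic model*, rewards are Bernoulli and $\mu(x)=1/(1+e^{-x})$. The regret and the minimax regret are
$$R_T=\sum_{t=1}^T\Big[\max_{\mathcal X\in\mathbb X}\mu(\langle\mathcal X,\mathcal W^*\rangle)-\mu(\langle\mathcal X_t,\mathcal W^*\rangle)\Big],
\qquad \mathfrak R_T=\sup_{\mathbb X}\inf_{\text{policy}}\sup_{\mathcal W^*}\mathbb ER_T .$$

## 4. A lower bound beyond the parameter count

### 4.1 The hard instance

For a large integer $q$, put $\ell=\log q$ and
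$$K=q^2,\qquad b=q^{10},\qquad D=Kb=q^{12},\qquad s=q^5,\qquad \sigma^2=q^3,$$
$$N=\lceil e^s\rceil,\qquad \Lambda=\frac{s}{\ell^3},\qquad \varepsilon^2=\frac{K\Lambda}{10T}.$$

The *basic problem* has $K$ groups of $K$ blocks. Its state contains an array $W=(W_{j,l})$ in the Euclidean space $\mathbb H=(\mathbb R^{b\times b})^{K\times K}$. A known codebook consists of rank-one matrices $E_a=x_a\tilde x_a^\top$ for $a\in[N]$. An arm $\mathbf a=(j,a_1,\dots,a_K)$ chooses a group and one codeword for each block of that group.

Let $\chi_{\mathbf a}\in\mathbb R^{K\times K\times N}$ be the indicator of the triples $(j,l,a_l)$, $l\in[K]$. Let the linear map $\mathcal T$ send the basis vector $(j,l,a)$ to the array with $E_a$ in position $(j,l)$ and zeros elsewhere. Put $\phi_{\mathbf a}=(\chi_{\mathbf a},\mathcal T\chi_{\mathbf a})$. The reward is $\varepsilon f(\mathbf a)$ plus $N(0,1)$ noise, where
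$$f(\mathbf a)=\sum_{l=1}^K\langle E_{a_l},W_{j,l}\rangle+\sigma\,g^\top\mathcal Z(\phi_{\mathbf a})h .\tag{1}$$
Here $\mathcal Z$ is a known linear map into $\mathbb R^{D\times D}$. The prior has three ingredients, with all draws independent.

- **Signal.** Draw $j^*\in[K]$ and $a_1^*,\dots,a_K^*\in[N]$ uniformly. Set $W_{j^*,l}=u_lv_l^\top$, where $(u_l,v_l)=\sqrt b\,(x_{a_l^*},\tilde x_{a_l^*})$.
- **Decoys.** Draw standard Gaussian $u',v'\in(\mathbb R^b)^K$. For $j\ne j^*$, set $W_{j,l}=O(u'_{l+j}v_l'^\top)$. Indices are modulo $K$, and $O$ is a known orthogonal map of $\mathbb R^{b\times b}$.
- **Mask.** Draw standard Gaussian $g,h\in\mathbb R^D$.

Each ingredient defeats one way of finding $j^*$. The small codebook prevents the learner from steering its arms well enough to run a power iteration. The decoys give every group the same covariance. The mask conceals that rewards in the signal group are built from products of Gaussians. The learner must therefore spend a long time in each of many groups. Induced matchings allow all of this to be represented by a single rank-one matrix of side $D^{1+o(1)}$.

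### 4.2 Regret analysis

**Theorem 1 (Lower bound).** *There is an absolute constant $C$ with the following property. For all $d_1,d_2,d_3,r$, there is an arm set, independent of $T$, on which every policy satisfies*
$$\sup_{\mathcal W^*}\mathbb ER_T\ \ge\ e^{-C\sqrt{\log(2d)}}\;d_3\,r^{17/24}d^{31/24}\sqrt T .$$
*This holds in the Gaussian model for $T\ge r^3d^3d_3^2$, and in the logistic model for $T\ge C(rd^3d_3^2)^{3/2}$.*

For square rank-one matrices, the Gaussian bound applies from $T=d^3$, where the upper bound of Lu et al. first becomes nontrivial.

The bound is also essentially sharp for the arm set built from the basic problem. That set lies in dimension $d^2d_3$ and has $\log|\mathbb X|=O(r^2d_3(d/r)^{7/12})$. Phased elimination has regret $\widetilde O(\sqrt{d^2d_3T\log|\mathbb X|})$ without using the rank (Lattimore and Szepesvári, 2020, Chapter 22), which matches Theorem 1 up to $d^{o(1)}$ and logarithms.

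Theorem 1 does not contradict guarantees, such as that of G-LowTESTR, that assume an exploration distribution or a large smallest singular value.

## 5. An optimal algorithm for unbalanced tensors

### 5.1 The algorithm

We view tensors as vectors and put
$$p=d_1d_2d_3,\qquad m=rd_1d_3,\qquad \beta=rd_3\sqrt{d_1d_2},\qquad \iota=\log(3pT).$$
Choose $r$-dimensional subspaces of $\mathbb R^{d_2}$ whose projectors form a $1/T$-net in operator norm. A volume bound shows that $(CT)^{rd_2}$ subspaces suffice. For each $d_3$-tuple $z$ of them, let $S_z$ be the space of tensors whose $i$-th slice has its rows in $z_i$. Every $S_z$ has dimension $m$.

A *greedy design started at $U$* repeatedly plays an active arm maximizing $\|\mathcal X\|_{U^{-1}}$ and adds $\mathcal X\mathcal X^\top$ to $U$.

**Algorithm 1.** Start with all arms active, and stop after $T$ rounds. In phase $i=1,2,\dots$, put $\epsilon=2^{-i}$ and do the following.

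1. **Explore.** Play $n_1=\lceil p\beta/\epsilon^2\rceil$ rounds of the greedy design started at $I$. Call the final matrix $V$.
2. **Select a subspace.** Draw $\xi_0\sim N(0,I)$ and set $Y=V^{-1/2}(\xi_0+\sum y_t\mathcal X_t)$, summing over Step 1. Choose $\hat z$ minimizing the distance from $Y$ to $V^{1/2}S_z$.
3. **Refine.** Let $\Pi$ project onto $S_{\hat z}$, and put $\Sigma=\Pi+(\beta/m)V^{-1}$. Play $n_2=\lceil m^2/\epsilon^2\rceil$ rounds of the greedy design started at $\Sigma^{-1}$, ending at $U$. Set $\widehat{\mathcal W}=U^{-1}\sum y_t\mathcal X_t$, summing over these rounds.
4. **Eliminate.** Discard active arms whose estimated reward is more than $2C_2\iota\epsilon$ below the best active estimate. Here $C_2$ is an absolute constant.

### 5.2 Regret analysis

**Theorem 2 (Upper bound).** *In the Gaussian model, under Assumption 1, Algorithm 1 satisfies*
$$\mathbb ER_T\le C\iota\,d_3\big(rd_1+\sqrt r\,(d_1d_2)^{3/4}\big)\sqrt T .$$
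*If $r^2d_1\ge d_2^3$ and $T\ge(rd_1d_3)^2$, then $\mathfrak R_T=\widetilde\Theta(rd_1d_3\sqrt T)$.*

This improves the covering bound $\widetilde O(\sqrt{pmT})$ by a factor of order $\min\{(d_1/d_2)^{1/4},\sqrt{d_2/r}\}$.

## 6. Conclusion and future work

Whether regret can scale with the parameter count depends on the shape of the tensor. It can for sufficiently unbalanced slices, and it cannot for square slices of rank $d^{1-\Omega(1)}$.

We have not determined the exponent of $d$ for square slices of fixed rank. It lies between $31/24$ and $3/2$, so the conjecture of Lu et al. remains open for general fixed arm sets. Algorithm 1 searches an exponentially large net and is analyzed only for Gaussian rewards. Poisson rewards are not covered by either theorem.

## Appendix A. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the Schatten-$k$ norm. Also $\|x\|_U^2=x^\top Ux$ and
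$$\mathsf H(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$
Transposes and inner products of complex objects involve no conjugation. The letters $c,C$ denote positive absolute constants. In Sections B.1–B.3, $q$ is sufficiently large, and $o(1)$ refers to $q\to\infty$ uniformly in $T$ and the policy.

We use the following standard facts, in which $\zeta$ is a standard Gaussian vector.

**(F1)** If $F$ is $1$-Lipschitz, then $\mathbb P(F(\zeta)>\mathbb EF+t)\le e^{-t^2/2}$. For locally Lipschitz $F$ and $k\ge2$, we have $\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\||\nabla F|\|_{L^k}$ (Pisier, 1986).

**(F2)** For symmetric $n\times n$ matrices $H_i$, put $H=\sum\zeta_iH_i$ and $V=\sum H_i^2$. Then $\mathbb E\operatorname{tr}H^6\le C\operatorname{tr}V^3$ and $\mathbb E\|H\|\le C\sqrt{\|V\|\log(2n)}$ (matrix Khintchine; see Tropp, 2018).

**(F3)** Let $G$ be a standard Gaussian matrix, and let $F$ be a norm with $F\le\rho|\cdot|$. For any bounded set $\mathcal K$,
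$$\mathbb E\sup_{w\in\mathcal K}|F(Gw)-\mathbb EF(Gw)|\le C\rho\,\mathbb E\sup_{w\in\mathcal K}|\langle\zeta,w\rangle|$$
(Vershynin, 2018, Theorem 11.1.5).

**(F4)** For a seminorm $F$, the Euclidean unit ball contains a $1$-net for $F$ of size at most $\exp(C(\mathbb EF(\zeta))^2)$ (dual Sudakov; Ledoux and Talagrand, 1991, Section 3.3).

**(F5)** For $N$ independent samples, the expected largest deviation of the empirical measure over a class of VC dimension $k$ is at most $C\sqrt{k/N}$ (Vershynin, 2018, Theorem 8.3.23).

**(F6)** There are $k$ positive integers below $ke^{C\sqrt{\log(2k)}}$ containing no nontrivial three-term arithmetic progression (Behrend, 1946).

**(F7)** In the Gaussian linear bandit on the unit ball of $\mathbb R^k$ with $T\ge k^2$, every policy has regret at least $ck\sqrt T$ for some parameter of norm at most $k/\sqrt{48T}$ (Lattimore and Szepesvári, 2020, Theorem 24.2).

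## Appendix B. Proofs

### B.1 The codebook and the mask

**Lemma 1 (Codebook).** *The vectors $x_a,\tilde x_a$ and the map $O$ can be chosen so that:*

1. *$|x_a|,|\tilde x_a|\in[0.9,1.1]$ and $\|O^*E_a\|\le C/\sqrt b$ for all $a$.*
2. *If $0\le\lambda_a\le\sigma^{-2}$ and $\sum_a\lambda_a\le\Lambda$, then $\|\sum_a\lambda_ax_ax_a^\top\|_3\le C\ell^{-3}$. The same holds for $\tilde x_a$.*
3. *The empirical measure of the points $\sqrt b(x_a,\tilde x_a)$ is within $Cb^2e^{-s/2}$ of the standard Gaussian measure on every set $\{P_1\ge0,\ P_2\ge0\}$, where $P_1,P_2$ are polynomials of degree at most four.*

*Proof.* Draw all vectors independently from $N(0,I/b)$, and draw $O$ from Haar measure. For each $a$, item 1 fails with probability at most $e^{-cb}$, because $O^*E_a$ has a uniform direction in $\mathbb R^{b\times b}$. A union bound applies since $s=o(b)$.

For item 2, put $k=\lceil\Lambda\sigma^2\rceil\le q^8$. For $A\subset[N]$ of size $k$, let $X_A$ have columns $x_a$, $a\in A$. Then $\mathbb E\|X_A\|_6\le k^{1/6}\mathbb E\|X_A\|\le2k^{1/6}$. By (F1) and a union bound, with probability $1-o(1)$ all such $A$ satisfy
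$$\sigma^{-2}\|X_AX_A^\top\|_3\le C\sigma^{-2}(k^{1/3}+ks/b)\le C\ell^{-3}.$$
Every admissible $\lambda$ is a convex combination of vectors $\sigma^{-2}\mathbf 1_A$ with $|A|\le k$. This proves item 2.

The sets in item 3 have VC dimension $O(b^4)$. By (F5), item 3 holds with probability at least $1/2$. ∎

**Lemma 2 (Mask).** *The map $\mathcal Z$ can be chosen, independently of $T$, so that $\|\mathcal Z(\phi_{\mathbf a})\|\le C/\sqrt b$ for every arm and the following holds. For any fixed arms $\mathbf a_1,\dots,\mathbf a_T$, put $w(\alpha)=\varepsilon\sigma\sum_t\alpha_t\phi_{\mathbf a_t}$. With probability at least $1-e^{-cD}$ over $h$,*
$$|w(\alpha)|^2\le C_0\big(|\alpha|^2+|\mathcal Z(w(\alpha))h|^2\big)\qquad\text{for all }\alpha\in\mathbb R^T.\tag{2}$$

*Proof.* Set $\mathcal Z(w)=D^{-1}\sum_iw_iG_i$, with independent standard Gaussian $D\times D$ matrices $G_i$. There are at most $e^{2q^7}$ arms, and $|\phi_{\mathbf a}|^2\le3K$. The operator-norm bound thus holds with probability $1-o(1)$, by (F1) and a union bound.

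The set $\mathcal K=\varepsilon\sigma\sqrt T\operatorname{conv}\{\pm\phi_{\mathbf a}\}$ does not depend on $T$, and contains $w(\alpha)$ whenever $|\alpha|\le1$. Since
$$3KT\varepsilon^2\sigma^2\le D/\ell^3,\tag{3}$$
we have $\mathbb E\sup_{\mathcal K}|\langle\zeta,w\rangle|\le C\sqrt{Dq^7}\le D$. Apply (F3) to the Frobenius and nuclear norms, using $\|\cdot\|_1\le\sqrt D\|\cdot\|_F$ and $\mathbb E\|G_i\|_1\ge cD^{3/2}$. We can therefore fix $\mathcal Z$ so that, in addition,
$$\|\mathcal Z(w)\|_F\le|w|+C,\qquad\|\mathcal Z(w)\|_1\ge\sqrt D(c|w|-C)\qquad(w\in\mathcal K).$$
Let $w\in\mathcal K$ have $|w|\ge C'$, for a large constant $C'$. By Cauchy–Schwarz, at least $cD$ singular values of $\mathcal Z(w)$ exceed $c|w|/\sqrt D$. A chi-square tail bound gives
$$\mathbb P\big(|\mathcal Z(w)h|<c|w|\big)\le e^{-cD}.\tag{4}$$

Now fix the arms, and consider the seminorm $F(\alpha)=|w(\alpha)|+\sqrt D\|\mathcal Z(w(\alpha))\|$. By (3) and (F2), applied through $\mathsf H$, we have $(\mathbb EF(\zeta))^2\le CD/\ell^2$. So (F4) gives a $1$-net of size $e^{CD/\ell^2}$.

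By (4), with probability at least $1-e^{-cD}$, we have $|h|\le2\sqrt D$ and
$$|w(\alpha)|\le C+C|\mathcal Z(w(\alpha))h|$$
at every net point. Moving to the nearest net point changes $|w|$ by at most $1$ and $|\mathcal Z(w)h|$ by at most $2$. The inequality extends to the unit ball, and homogeneity gives (2). ∎

### B.2 Gaussian comparison under adaptive measurements

Let $\mathcal I:\mathbb H\to\mathbb R^{n\times n}$ be a linear isometry. A deterministic policy chooses $(A_t,B_t)$ from a bounded set and observes
$$y_t=\langle A_t,W\rangle+\langle B_t,g\rangle+N(0,1),$$
where $g$ is standard Gaussian and independent of $W$. We compare two laws:

- Under $P$, the array $W$ is standard Gaussian.
- Under $P'$, we have $W=\mathcal I^*(uv^\top)$, with $u,v\in\mathbb R^n$ independent standard Gaussians.

Let $\mathcal F_t$ be the history. Under $P$, write the posterior of $W$ as $N(m_t,I-\Gamma_t)$, and define
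$$V_t=\mathbb E_{\xi\sim N(0,\Gamma_t)}\,\mathsf H(\mathcal I\xi)^2 .$$

**Lemma 3 (Comparison).** *Let $n\ge C$ and $0<\delta\le c$. Suppose that a stopping time $\nu\le T$ always satisfies*
$$\|\Gamma_\nu\|\le\gamma,\qquad\|V_\nu\|\le\frac{c}{\log^2n},\qquad\gamma(1+\operatorname{tr}V_\nu^3)\log^6n\le\delta^2 .$$
*Let $\mathcal E$ be the event that $\mathbb E'[e^{\langle x,(u,v)\rangle}\mid\mathcal F_\nu]\le2e^{|x|^2}$ for all $x\in\mathbb R^{2n}$. Then every $\mathcal G\in\mathcal F_\nu$ satisfies*
$$P'(\mathcal G\cap\mathcal E)\ge P(\mathcal G)-C\delta-2/n .$$

*Proof.* Realize each observation as the increment of a drifted Brownian motion over a unit interval. The intervening bridges are independent of the parameters, so revealing them changes no posterior at integer times. Under $P$, the Kalman–Bucy equations give
$$dm_t=\kappa_t\,d\eta_t,\qquad d\Gamma_t=\kappa_t\kappa_t^\top dt,$$
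where $\eta$ is a scalar Brownian motion and $\kappa_t$ is bounded and predictable. Thus $\Gamma_t$ and $V_t$ increase with $t$. Put $M_t=\mathcal Im_t$. The martingale $H_t=\mathsf H(M_t)$ has matrix quadratic variation $V_t$.

**Step 1: The posterior mean stays small.** For symmetric $X,A$, the second derivative of $\operatorname{tr}e^X$ in direction $A$ is at most $\operatorname{tr}(e^XA^2)$. This follows by diagonalizing $X$ and using $\frac{e^x-e^y}{x-y}\le\frac{e^x+e^y}2$. By Itô's formula, $\operatorname{tr}\exp(\theta H_t-\theta^2V_t/2)$ is a nonnegative supermartingale starting at $2n$.

The maximal inequality shows that, with probability at least $1-2/n$,
$$H_t\preceq\frac\theta2V_t+\frac{3\log n}\theta I\qquad\text{for all }t\le\nu\text{ and }\theta\in\{1,\dots,n\}.$$
Comparing ordered eigenvalues and optimizing $\theta$ for each one gives
$$\lambda_i(H_t)\le4\log n\,\big(\sqrt{\lambda_i(V_t)}+1/n\big).$$
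On this event, $\|M_t\|<1/2$ and $\gamma\|M_t\|_6^6<C_1\delta^2$ for all $t\le\nu$. Let $\tau$ be the first time one of these two inequalities fails, capped at $\nu$. Then $P(\tau=\nu)\ge1-2/n$. By continuity, their weak versions hold at $\tau$.

**Step 2: An exact likelihood ratio.** Let $z=m_\tau+i\Gamma_\tau^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian. Diagonalizing $\Gamma_\tau\prec I$ and integrating each coordinate gives Mehler's identity
$$\frac{dN(m_\tau,I-\Gamma_\tau)}{dN(0,I)}(W)=\mathbb E_\zeta\exp\big(\langle z,W\rangle-\tfrac12\langle z,z\rangle\big).\tag{5}$$
On the convex domain $\|\operatorname{Re}Z\|<1$, define the holomorphic function
$$\psi(Z)=-\tfrac12\log\det(I-\mathsf H(Z))-\tfrac12\operatorname{tr}Z^\top Z,\qquad\psi(0)=0 .$$
By Bayes' rule, the likelihood ratio $\mathsf L=dP'/dP$ on $\mathcal F_\tau$ is the average of (5) over $W=\mathcal I^*(uv^\top)$. Since $\mathbb Ee^{u^\top Zv}=\det(I-\mathsf H(Z))^{-1/2}$,
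$$\mathsf L=\mathbb E_\zeta e^{F(\zeta)},\qquad F(\zeta)=\psi(\mathcal Iz).\tag{6}$$
Fubini's theorem applies because $\|M_\tau\|\le1/2$ and $\Gamma_\tau\prec I$.

**Step 3: The exponent is nearly constant in $\zeta$.** If $\|\operatorname{Re}Z\|\le1/2$, then $I-\mathsf H(Z)$ has Hermitian part at least $I/2$. Its inverse $R$ therefore has norm at most $2$. The gradient $\nabla\psi$ is the upper-right block of $R-\mathsf H(Z)$, which equals the upper-right block of $\mathsf H(Z)^3R$. Hence
$$\|\nabla\psi(Z)\|_F\le C\|Z\|_6^3 .$$
By the resolvent identity, $\nabla\psi$ is also $C$-Lipschitz in Frobenius norm on this region.

Put $G(\zeta)=\sqrt\gamma\,\|\nabla\psi(\mathcal Iz)\|_F$. Then $|\nabla F|\le G$, and $G$ is $C\gamma$-Lipschitz. By (F2),
$$\mathbb E_\zeta G^2\le C\gamma\big(\|M_\tau\|_6^6+\operatorname{tr}V_\tau^3\big)\le C\delta^2 .$$
Apply (F1) first to $G$, using $\gamma\le\delta^2$, and then to the real and imaginary parts of $F$. With $F_0=\mathbb E_\zeta F$, we obtain
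$$\|G\|_{L^k}\le C\delta\sqrt k,\qquad\|F-F_0\|_{L^k}\le C\delta k\qquad(k\ge2).$$
The symmetry $\zeta\mapsto-\zeta$ shows that $F_0$ is real. In the expansion of $e^{F-F_0}$, the linear term has mean zero. Consequently,
$$\mathsf L=e^{F_0}(1+O(\delta^2)),\qquad\mathbb E_\zeta|e^F|\le2\mathsf L .\tag{7}$$
Inserting $e^{\langle x,(u,v)\rangle}$ into the calculation of (6) gives
$$\mathbb E'[e^{\langle x,(u,v)\rangle}\mid\mathcal F_\tau]=\mathsf L^{-1}\mathbb E_\zeta\, e^{F+x^\top Rx/2}\le2e^{|x|^2}.$$
Thus $\{\tau=\nu\}\subset\mathcal E$.

**Step 4: The exponent has mean zero.** Let $\eta'$ be an independent Brownian motion, and set
$$Z_t=\mathcal I\int_0^t\kappa\,d(\eta+i\eta').$$
Given the observed path, $Z_\tau$ has the law of $\mathcal Iz$. Since $\psi$ is holomorphic, the second-order terms in Itô's formula cancel. The process $\psi(Z_{t\wedge\tau})$ is a square-integrable martingale, because $\|\nabla\psi(Z)\|_F\le C\|Z\|_F$ and $\kappa$ is bounded. It follows that $\mathbb E_PF_0=0$.

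By (7), the divergence on $\mathcal F_\tau$ satisfies $\mathrm{KL}(P\|P')=-\mathbb E_P\log\mathsf L\le C\delta^2$. Apply Pinsker's inequality to $\mathcal G\cap\{\tau=\nu\}\in\mathcal F_\tau$. ∎

### B.3 Regret in the basic problem

**Lemma 4.** *Condition the prior of Section 4.1 on $|g|,|h|,|u'|,|v'|\le2\sqrt D$. Then $|f|\le2D$, and every policy has Bayes regret at least $\varepsilon DT/4$.*

*Proof.* We may assume that the policy is deterministic. We impose the conditioning only in the last step.

Let $P$ be the law of the experiment when $W$ is standard Gaussian in $\mathbb H$ and the mask is unchanged. Let $\mathcal G_j$ be the event that group $j$ is played at most $10T/K$ times. At most $K/10$ groups can violate this, so
$$\frac1K\sum_jP(\mathcal G_j)\ge0.9 .\tag{8}$$
We transfer this bound to the true prior.

**Step 1: The mask works on the chosen arms.** Under $P$ and given $(W,g)$, the observations are linear in $h$, with regressors $\rho_t=\varepsilon\sigma\mathcal Z(\phi_{\mathbf a_t})^\top g$. By Lemma 2 and (3), the mutual information satisfies
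$$I(h;y_{1:T})\le I(h;y_{1:T}\mid W,g)=\tfrac12\mathbb E\log\det\Big(I+\sum_t\rho_t\rho_t^\top\Big)\le\tfrac12\mathbb E\sum_t|\rho_t|^2\le\frac{CD}{\ell^3}.$$
If $h$ were independent of the transcript, (2) would fail with probability at most $e^{-cD}$. Data processing for the indicator of this failure gives
$$P(\text{(2) fails})\le\frac{I(h;y_{1:T})+\log2}{cD}=o(1).\tag{9}$$

**Step 2: Bounds on the posterior covariance.** Fix $j$ and condition on $h$. Stop just before the first round that would either violate (2) for the arms chosen so far or bring the count of group $j$ above $10T/K$. Let $\nu\le T$ be the number of completed rounds. It is a stopping time, and $\{\nu=T\}$ is the event that both $\mathcal G_j$ and (2) hold.

Let $S,A,B$ be the matrices whose rows, for $t\le\nu$, are
$$\varepsilon\chi_{\mathbf a_t},\qquad\varepsilon\mathcal T\chi_{\mathbf a_t},\qquad\varepsilon\sigma\mathcal Z(\phi_{\mathbf a_t})h .$$
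Condition (2) says that $\sigma^2(SS^\top+AA^\top)\preceq C_0(I+BB^\top)$. Gaussian conditioning gives
$$\Gamma_\nu=A^\top(I+AA^\top+BB^\top)^{-1}A\preceq\mathcal T\Theta\mathcal T^*,\qquad\Theta=S^\top(I+BB^\top)^{-1}S .$$
Therefore
$$\|\Gamma_\nu\|\le C_0\sigma^{-2},\qquad\Gamma_\nu\preceq A^\top A,\qquad\Theta\preceq C_0\sigma^{-2}I,\qquad\Theta\preceq S^\top S .\tag{10}$$

**Step 3: Comparison with a continuous signal.** Define an isometry $\mathcal I:\mathbb H\to\mathbb R^{2D\times2D}$ as the direct sum of two parts:

- The signal part is $\operatorname{diag}(W_{j,1},\dots,W_{j,K})$.
- The decoy part has $O^*W_{j',l}$ in block $(l+j',l)$ for $j'\ne j$, and zeros elsewhere.

Then $W=\mathcal I^*(uv^\top)$ has the prior of Section 4.1 with $j^*=j$, except that the pairs $(u_l,v_l)$ are standard Gaussian. Call the resulting law $P_j'$. The matrix $V_\nu$ splits into the corresponding two parts, which we bound separately.

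For the signal part, fix $l$. The principal submatrix of $S^\top S$ indexed by $(j,l,\cdot)$ is $\operatorname{diag}(\lambda_a)$, with $\sum_a\lambda_a\le10T\varepsilon^2/K=\Lambda$. Split a vector into its coordinates with $\lambda_a>\sigma^{-2}$ and the rest. By (10), the same submatrix of $\Theta$ is at most
$$C\operatorname{diag}\big(\min\{\lambda_a,\sigma^{-2}\}\big).$$
For $\xi\sim N(0,\Gamma_\nu)$, it follows that
$$\mathbb E\,\xi_{j,l}\xi_{j,l}^\top\preceq C\sum_a\min\{\lambda_a,\sigma^{-2}\}\,x_ax_a^\top .$$
The analogous bound holds for $\mathbb E\,\xi_{j,l}^\top\xi_{j,l}$. By Lemma 1, the signal part of $V_\nu$ has norm at most $C\ell^{-3}$ and contributes at most $CK\ell^{-9}$ to $\operatorname{tr}V_\nu^3$.

The decoy part of $\mathcal I\mathcal T\chi_{\mathbf a}$ has at most one nonzero block in each block row and block column. Its norm is thus at most $C/\sqrt b$. By (10), the decoy part of $V_\nu$ has norm at most $CT\varepsilon^2/b\le Cq^{-3}\ell^{-3}$. It contributes at most $CDq^{-9}\ell^{-9}=Cq^3\ell^{-9}$ to $\operatorname{tr}V_\nu^3$.

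Lemma 3 therefore applies with $n=2D$, $\gamma=C_0q^{-3}$ and $\delta^2=C\ell^{-3}$. Averaging over $h$ and using (9),
$$P_j'(\{\nu=T\}\cap\mathcal E)\ge P(\mathcal G_j)-o(1).$$

Now define
$$Q_l=\varepsilon^2\sum_{t:\ \mathbf a_t\text{ in group }j}\langle x_{a_{t,l}},u_l\rangle^2\langle\tilde x_{a_{t,l}},v_l\rangle^2 .$$
On $\{\nu=T\}\cap\mathcal E$, every linear form in this sum has posterior $L^k$ norm at most $C\sqrt k$. Hölder's and Minkowski's inequalities bound the posterior $L^k$ norm of $Q_l$ by $Ck^2\Lambda$. Taking $k=\lceil\ell\rceil$, the posterior probability of $Q_l>s/8$ is at most $(C/\ell)^\ell=o(1/K)$. Hence the event $\mathcal B=\mathcal G_j\cap\{\max_lQ_l\le s/8\}$ satisfies
$$P_j'(\mathcal B)\ge P(\mathcal G_j)-o(1).\tag{11}$$

**Step 4: Passing to the codebook.** Replace the Gaussian prior of $\theta=(u_l,v_l)$ by the codebook prior, one $l$ at a time. For one replacement, fix all other parameters. Let $P_0$ be the transcript law with $W_{j,l}=0$, and let $\mathsf L_\theta$ be the likelihood ratio of $\theta$ against $P_0$. Given $\theta$, the probability of $\mathcal B$ is $\mathbb E_0[\mathbf 1_{\mathcal B}\mathsf L_\theta]$.

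The quantity $\mathsf L_\theta^2e^{-Q_l}$ is the likelihood ratio for the doubled signal, so it has mean one under $P_0$. Thus $\mathbb E_0[\mathbf 1_{\mathcal B}\mathsf L_\theta^2]\le e^{s/8}$. Truncating $\mathsf L_\theta$ at $e^{s/4}$ changes the probability by at most $e^{-s/8}$.

For a fixed transcript, both $Q_l$ and $\log\mathsf L_\theta$ are polynomials in $\theta$ of degree at most four. The superlevel sets of $\theta\mapsto\mathbf 1_{\mathcal B}\min\{\mathsf L_\theta,e^{s/4}\}$ therefore belong to the class in Lemma 1(3). Its averages under the two priors differ by at most $Cb^2e^{-s/4}$.

All $K$ replacements together cost $o(1)$. By (8) and (11), the event $\mathcal G_{j^*}$ has probability at least $0.9-o(1)$ under the true prior.

**Step 5: The reward gap.** The conditioning in the statement removes probability $o(1)$. Afterwards, the decoy and mask terms in (1) are at most $C\sigma D/\sqrt b=o(D)$ in absolute value. The signal term is at most $1.1^4D$ in absolute value, and at least $0.9^4D$ at the arm $(j^*,a_1^*,\dots,a_K^*)$.

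Thus $|f|\le2D$, and every round outside group $j^*$ costs at least $\varepsilon D/2$. The Bayes regret is at least $0.8(1-10/K)T\varepsilon D/2\ge\varepsilon DT/4$. ∎

### B.4 Proof of Theorem 1

**Lemma 5 (Induced matchings).** *For every $k$, there are $n_k\in[k,\,ke^{C\sqrt{\log(2k)}}]$ and distinct cells $c(j,l)\in[n_k]^2$, $j,l\in[k]$, with the following property. For any $j$ and any vectors $u_l,v_l$ of a common dimension, some block matrix of rank at most one has $u_lv_l^\top$ in cell $c(j,l)$ and zero in every cell $c(j',l)$ with $j'\ne j$. Its two factors have squared norms $\sum_l|u_l|^2$ and $\sum_l|v_l|^2$.*

*Proof.* Take $s_1,\dots,s_k$ from (F6), and let $c(j,l)=(j+s_l,\,j+2s_l)$. These cells are distinct. Put $u_l$ in position $j+s_l$ of the left factor and $v_l$ in position $j+2s_l$ of the right factor, with zeros elsewhere. If $(j+s_{l_1},\,j+2s_{l_2})=c(j',l)$, then $s_{l_1}+s_l=2s_{l_2}$. This forces $l_1=l_2=l$ and $j'=j$. ∎

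*Proof of Theorem 1.*

**One copy has rank one.** Apply Lemma 5 with $k=K$. For $\mathbf a=(j,a_1,\dots,a_K)$, the value $f(\mathbf a)$ is the sum of the four inner products below.

| Term | Rank-one parameter | Arm matrix |
|---|---|---|
| Signal | Lemma 5, with $u_lv_l^\top$ in cells $c(j^*,l)$ | $E_{a_l}$ in cells $c(j,l)$ |
| Decoy | $u'v'^\top$ | $O^*E_{a_l}$ in blocks $(l+j,l)$ |
| Cancellation | Lemma 5, with $-u'_{l+j^*}v_l'^\top$ in cells $c(j^*,l)$ | $O^*E_{a_l}$ in cells $c(j,l)$ |
| Mask | $(\sqrt\sigma g)(\sqrt\sigma h)^\top$ | $\mathcal Z(\phi_{\mathbf a})$ |

The third term removes the decoy exactly when $j=j^*$. Concatenate the four left factors, concatenate the four right factors, and make the arm block diagonal. This represents $f$ by one rank-one matrix of side at most $4n_Kb$. Its factors have squared norm at most $C\sigma D$, and each arm has squared Frobenius norm at most $CK$.

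**Many copies have tubal rank $r$.** Apply Lemma 5 again with $k=r$, and add the $r$ resulting rank-one matrices. A matrix of rank at most $r$ then holds $r^2$ independent copies of the basic problem in its designated cells. Doing this in each slice gives $J=r^2d_3$ copies, provided $4n_rn_Kb\le d$. We pad with zeros as needed.

An arm chooses one basic arm in each copy. Divide all arms by $C\sqrt{JK}$, and multiply the parameter by $\varepsilon C\sqrt{JK}$. The arms now lie in the unit ball, and the mean reward is the sum of the $J$ basic means. Using (3) and $rD\le d$,
$$\|\mathcal W^*\|_F^2\le C\varepsilon^2JK\cdot d_3r^4\sigma^2D^2\le\frac{Cr^3d^3d_3^2}{\ell^3T}.$$
Assumption 1 holds for large $q$ at the stated horizons.

Regret is additive over copies. Given the parameters of all other copies, a policy for the sum induces a policy for the remaining copy. Lemma 4 therefore gives Bayes regret at least
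$$\frac{J\varepsilon DT}4=\frac{r^2d_3D^{31/24}\sqrt T}{4\sqrt{10\ell^3}}.\tag{12}$$

**Choice of $q$.** Take the largest integer $q$ with $4rq^{12}e^{2C\sqrt{\log(2d)}}\le d$, where $C$ is the constant in Lemma 5. If $q$ exceeds the absolute constant required above, then $D\ge(d/r)e^{-C'\sqrt{\log(2d)}}$, and (12) proves the Gaussian claim.

Otherwise $d/r\le e^{C'\sqrt{\log(2d)}}$. The claim then follows from (F7), applied to tensors supported on an $r\times d$ block of each slice.

**Logistic rewards.** In both cases, the Gaussian means are bounded in absolute value by some $\Delta$ with $T\Delta^2\le Crd^3d_3^2$, and the regret lower bound is $c\Delta T$. Given a logistic policy, feed it $\mathbf 1\{y_t>0\}$ to obtain a Gaussian policy. The standard normal distribution function satisfies
$$\big|\Phi(x)-\mu(4x/\sqrt{2\pi})\big|\le C|x|^3 .$$
The simulated transcript thus has divergence at most $CT\Delta^6$ from the logistic transcript with parameter $4\mathcal W^*/\sqrt{2\pi}$.

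For $T\ge C(rd^3d_3^2)^{3/2}$ with $C$ large, this parameter is admissible, and the total variation distance is as small a constant as we wish. The logistic link has derivative bounded below on $[-1,1]$. Hence the bound $c\Delta T$ transfers with a smaller constant. ∎

### B.5 Proof of Theorem 2

Suppose that a greedy design runs from $U_0$ to $U_n$, and that $\|\mathcal X\|_{U_0^{-1}}^2\le2$ on active arms. The largest variance decreases in each round, and $x\le2\log(1+x)$ on $[0,2]$. Therefore
$$\max_{\mathcal X\text{ active}}\|\mathcal X\|_{U_n^{-1}}^2\le\frac2n\log\frac{\det U_n}{\det U_0}.\tag{13}$$
Fix a completed phase and condition on its starting history. After Step 1, every active arm satisfies $\|\mathcal X\|_{V^{-1}}^2\le2p\iota/n_1\le2\iota\epsilon^2/\beta$.

**Selecting the subspace.** We have $Y=w+\xi$, where $\xi$ is standard Gaussian and $w=(V^{1/2}-V^{-1/2})\mathcal W^*$. In particular, $|w-V^{1/2}\mathcal W^*|\le1$.

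Let $P_z$ project onto $V^{1/2}S_z$, and put $e_z=|(I-P_z)w|$. The net property and $\|V\|\le1+T$ give some $z^*$ with $e_{z^*}\le3$. For every $z$,
$$|(I-P_z)Y|^2=e_z^2+2\langle(I-P_z)w,\xi\rangle+|\xi|^2-|P_z\xi|^2 .$$
There are at most $\exp(Crd_2d_3\iota)$ choices of $z$, and $rd_2d_3\le\beta=\sqrt{m\cdot rd_2d_3}$. Gaussian and chi-square tail bounds show that, with probability at least $1-T^{-2}$, all $z$ satisfy
$$|\langle(I-P_z)w,\xi\rangle|\le Ce_z\sqrt{\beta\iota},\qquad\big||P_z\xi|^2-m\big|\le C\beta\iota .$$
The common term $|\xi|^2-m$ cancels when we compare $\hat z$ with $z^*$, so $e_{\hat z}^2\le C\beta\iota$. Consequently,
$$\mathcal W^*=\mathcal W_1+\mathcal W_2,\qquad\mathcal W_1\in S_{\hat z},\qquad\|\mathcal W_2\|_V^2\le C\beta\iota .$$

**Refinement.** Since $V\succeq I$ and $\beta\le m$,
$$\|\mathcal W^*\|_{\Sigma^{-1}}^2\le|\mathcal W_1|^2+\frac m\beta\|\mathcal W_2\|_V^2\le Cm\iota .$$
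Separating the two summands of $\Sigma$ gives
$$\log\det(\Sigma U)\le m\log(1+n_2)+\frac\beta m\,n_2\max_{\mathcal X\text{ active}}\|\mathcal X\|_{V^{-1}}^2\le5m\iota .$$
By the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-T^{-2}$,
$$\|\widehat{\mathcal W}-\mathcal W^*\|_U\le\|\mathcal W^*\|_{\Sigma^{-1}}+\sqrt{\log\det(\Sigma U)+4\log T}\le C\sqrt{m\iota}.$$
Since $\Sigma\preceq2I$, (13) gives $\|\mathcal X\|_{U^{-1}}^2\le10\iota\epsilon^2/m$ on active arms. Every active reward is therefore estimated to within $C_2\iota\epsilon$.

**Summing over phases.** On these events, an optimal arm is never discarded, and every arm played in phase $i$ has gap at most $C\iota2^{-i}$. Put $\mathsf N=m^2+p\beta$. Phase $i$ lasts at most $2\mathsf N4^i$ rounds.

The phases with $\mathsf N4^i\le T$ contribute at most $C\iota\sqrt{\mathsf NT}$ in total. Every later round costs at most $C\iota\sqrt{\mathsf N/T}$, and failures contribute $O(1)$ in expectation. Substituting
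$$\mathsf N=d_3^2\big(r^2d_1^2+r(d_1d_2)^{3/2}\big)$$
proves the upper bound.

If $r^2d_1\ge d_2^3$, then $\mathsf N\le2m^2$. The matching lower bound is (F7) applied to any one space $S_z$. ∎
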